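\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\alg}{\mbox{SDP-RUCB}}
\allowdisplaybreaks

\title{Optimal Regret for Differentially Private Multi-Armed Bandits\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of $(\eps,\delta)$-differentially private multi-armed bandits in the shuffle model. For $k$ arms, $T\ge k$ users, $\eps\le1$ and any $\delta\in[0,1)$, it is $\Theta(\sqrt{kT}+k\Lambda)$, where $\Lambda=\frac1\eps\log\big(1+\frac{\eps}{\delta+k/T}\big)$. One algorithm attains this rate without knowing $T$, and also has a distribution-dependent regret of $O\big(\sum_{a:\Delta_a>0}\frac{\log(e+T\Delta_a^2)}{\Delta_a}+k\Lambda\big)$, where $\Delta_a$ is the gap of arm $a$. This improves the bounds of Tenenbaum, Kaplan, Mansour and Stemmer and the later bounds of Chowdhury and Zhou. In particular, for $\delta>0$ the cost of privacy stays bounded as $T$ grows. We also determine the minimax regret when each user sends a single message, and show that it can be larger by a polynomial factor in $1/\eps$.
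\end{abstract}

\section{Introduction}
In the stochastic \textit{multi-armed bandit (MAB)} problem, a server meets $T$ users in turn and offers each of them one of $k$ arms. A user who is offered arm $a$ obtains an independent reward in $\{0,1\}$ with an unknown mean $\mu_a$. Write $\mu^*=\max_a\mu_a$, and call $\Delta_a=\mu^*-\mu_a$ the gap of $a$. The regret of the server is the expected sum of the gaps of the arms that it offers.

A reward may record that a patient responded to a drug, or that a reader opened an article, so it is natural to protect it with \textit{differential privacy (DP)}~\cite{dwork}. The cost of doing so depends on whom the users trust. In the \textit{centralized model} they hand their rewards to the server, and privacy adds a term to the regret~\cite{sajed,shariff}. In the \textit{local model} they trust nobody, and privacy multiplies the distribution-dependent regret by $1/\eps^2$~\cite{ren}. In the \textit{shuffle model}~\cite{bittau,cheu,erlingsson} they trust only a channel that mixes the messages of a batch of users before the server reads them.

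Tenenbaum, Kaplan, Mansour and Stemmer~\cite{tkms} introduced the shuffle-model MAB problem and showed that the cost of privacy is additive there as well. Their main theorem bounds it by $O\big(\frac k\eps\sqrt{\log(1/\delta)}\log T\big)$, and they asked whether the factor $\log T$ can be removed. Chowdhury and Zhou~\cite{cz} removed the factor $\sqrt{\log(1/\delta)}$ instead, and did so even for $\delta=0$. Table~\ref{tab:results} lists these bounds. They leave open how the optimal regret depends on $\delta$, and which of their logarithmic factors are needed. We settle both questions.

\begin{table}[h]
\caption{Distribution-independent regret in the shuffle model. In the first three rows, the distribution-dependent bound has the same second term, and a first term of at most $O(\sum_{a:\Delta_a>0}\log T/\Delta_a)$.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
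\toprule
\textbf{Privacy model}&\textbf{Regret}\\
\midrule
Shuffle $(\eps,\delta)$-DP~\cite{tkms}&$O\big(\sqrt{kT\log T}+\min\big\{\frac k\eps\sqrt{\log(1/\delta)}\log T,\ \frac k{\eps^2}\log\frac1\delta\big\}\big)$\\
Shuffle $(\eps,0)$-DP~\cite{cz}&$O\big(\sqrt{kT\log T}+\frac k\eps\log T\big)$\\
Shuffle $(\eps,\delta)$-DP, $\delta\ge0$ \textbf{(ours)}&$\Theta\big(\sqrt{kT}+\frac k\eps\log\big(1+\frac\eps{\delta+k/T}\big)\big)$\\
Single-message shuffle $(\eps,\delta)$-DP \textbf{(ours)}&$\Theta\big(\sqrt{kT}+k\Lambda_1\big)$, see Equation~\eqref{eq:Lambda1}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Throughout, $T\ge k\ge2$, $\eps\in(0,1]$ and $\delta\in[0,1)$. Logarithms are natural, and all hidden constants are universal. Let
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1\eps\log\left(1+\frac{\eps}{\delta+k/T}\right).
\end{equation}

\paragraph{An optimal algorithm.}
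We give an $(\eps,\delta)$-shuffle differentially private (SDP) algorithm, \textit{Shuffle Differentially Private Ranked UCB (\alg)}. It does not know $T$, and at every horizon $T$ it satisfies both
\[
R(T)=O\Bigg(\sum_{a:\Delta_a>0}\frac{\log(e+T\Delta_a^2)}{\Delta_a}+k\Lambda\Bigg)
\qquad\text{and}\qquad
R(T)=O\left(\sqrt{kT}+k\Lambda\right)
\]
(Corollary~\ref{cor:main}). Compared with~\cite{cz}, the factor $\sqrt{\log T}$ disappears from the distribution-independent bound. In the privacy term, $\log T$ is replaced by the smaller of $\log(1+\eps/\delta)$ and $\log(1+\eps T/k)$. This second change is a gain in order unless both quantities are $\Omega(\log T)$.

Two ideas drive the algorithm. First, an upper confidence bound (UCB) algorithm tolerates overestimates much better than underestimates. So we use a summation mechanism that errs upwards, and we do not remove its bias. Second, the exploration bonus of a batch depends on its \textit{rank}, the number of batches of its size played so far. This lets one short analysis give both regret bounds.

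\paragraph{A matching lower bound.}
Every $(\eps,\delta)$-SDP algorithm has a worst-case regret of $\Omega(\sqrt{kT}+k\Lambda)$, and it pays $\Omega(k\Lambda)$ on an instance with constant gaps (Theorem~\ref{thm:lower}). This completes the answer to the question of~\cite{tkms}: the factor $\log T$ can be removed, but only if $\sqrt{\log(1/\delta)}$ is replaced by $\log(1+\eps/\delta)$.

\paragraph{One message per user.}
Suppose that every user sends exactly one message, and that $0<\delta\le\eps/3$. We show that the minimax regret is then $\Theta(\sqrt{kT}+k\Lambda_1)$, where
\begin{equation}\label{eq:Lambda1}
\Lambda_1=\sigma\sqrt{\log\left(1+\frac{h^2}{\sigma^2}\right)},\qquad
\sigma=\frac{\sqrt{\log(\eps/\delta)}}{\eps},\qquad
h=\min\left\{\frac Tk,\ \frac1\eps\sqrt{\frac Tk}\right\}
\end{equation}
(Theorem~\ref{thm:single}). The upper bound uses one bit per user, and the lower bound allows messages of any length.

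\subsection{Related work}
The closest works are~\cite{tkms,cz}, both based on arm elimination. With secure aggregation in place of the shuffler, \cite{cz} also obtain a privacy term of $O\big(\frac k\eps\sqrt{\log T\log(1/\delta)}\big)$.

In the centralized model with $\delta=0$, the term $\frac k\eps\log T$ is due to Shariff and Sheffet~\cite{shariff} and Sajed and Sheffet~\cite{sajed}. Azize et al.~\cite{azize25} found the asymptotic constant for Bernoulli rewards. For $\delta>0$, Tossou and Dimitrakakis~\cite{tossou} state a privacy cost that is independent of $T$.\footnote{It is quoted in~\cite{tkms} as $O(k/\eps)$. This does not conflict with our lower bound. The $\eps$ in that expression is an internal parameter of the algorithm, which~\cite{tossou} set to order $\eps^2/\log(1/\delta)$ to obtain $(\eps,\delta)$-DP.} Wang and Zhu~\cite{wangzhu} give a centralized lower bound of order $\frac k\eps\log\frac{(e^\eps-1)T+\delta T}{e^\eps-1+\delta T}$, and match it when the positive gaps are within a constant factor of each other. The way $\Lambda$ depends on $\delta$ therefore first appears in their work. We attain it without a trusted server, for arbitrary gaps, and together with the optimal $\sqrt{kT}$ term. Luu~\cite{luu} gives the centralized minimax regret up to logarithms for $\delta\le1/(100T)$, and reports that a concurrent preprint of Dewasurendra states a sharper rate for $\delta=0$. We have not seen that preprint, and claim no priority for the centralized case with $\delta=0$.

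Our techniques have several sources. Private UCB with doubling batches, using only the latest batch of each arm, appears in~\cite{hu,azize22}. Our bonus is a variant of that of MOSS~\cite{moss}. Letting the confidence level depend on how often other arms were played is an idea of Lattimore~\cite{lattimore}, and the last step of our analysis is a self-bounding argument as in~\cite{zimmert}. The encoders we use are due to Ghazi et al.~\cite{gkmp,gkm}, and Balcer and Cheu~\cite{balcer} exploited one-sided error for shuffled histograms. Our analysis of shuffled randomized response follows~\cite{cheu,balle,fmt}. For summation, it is known that a single message forces an error that grows as $\delta$ decreases~\cite{gkmp}.

\section{Background and preliminaries}
We write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$ and $\D=\{1,2,4,8,\ldots\}$.

\subsection{Shuffle-model privacy}
Two distributions are \textit{$(\eps,\delta)$-indistinguishable} if the probability of each event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. A shuffle mechanism for $m$ users consists of a randomized \textit{encoder}, which each user applies independently to its own bit to obtain a finite list of messages, and an \textit{analyzer}. The analyzer receives all the messages from the shuffler in a uniformly random order. The mechanism is \textit{$(\eps,\delta)$-SDP} if the outputs of the shuffler on any two inputs that differ in one bit are $(\eps,\delta)$-indistinguishable. It is \textit{single-message} if the encoder always outputs exactly one message.

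\subsection{Shuffle-model MAB}
We use the model of~\cite{tkms}. Based on what it has seen so far, the server repeatedly chooses an arm, a batch size $m$, and a shuffle mechanism for $m$ users. Then $m$ new users pull the arm and run the mechanism on their rewards.\footnote{Our upper bounds extend to rewards in $[0,1]$. A user first replaces its reward $r$ by a Bernoulli$(r)$ bit, which preserves both the means and privacy.} The algorithm is $(\eps,\delta)$-SDP, or single-message, if every mechanism that it chooses is. If $N_a$ is the number of pulls of $a$ among the first $T$ users, the regret is
\[
R(T)=\sum_{a}\Delta_a\E[N_a].
\]
The \textit{minimax regret} is the infimum, over algorithms that may know $T$, of the supremum of $R(T)$ over instances.

\subsection{Concentration bounds}
Let $\xi_1,\ldots,\xi_m$ be independent with mean zero, let $S_j=\sum_{i\le j}\xi_i$, and let $x\ge0$. We use three standard inequalities.
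\begin{itemize}
\item \textit{Hoeffding.} If each $\xi_i$ lies in an interval of length $b$, then $P(S_m\ge x)\le\exp(-2x^2/(mb^2))$.
\item \textit{Bernstein.} If $|\xi_i|\le b$ and $\operatorname{Var}(S_m)\le v$, then $P(S_m\ge x)\le\exp(-x^2/(2v+2bx/3))$.
\item \textit{L\'evy}~\cite[Proposition 2.3]{lt}. If each $\xi_i$ is symmetric, then both $P(\max_j|S_j|>x)$ and $P(\max_i|\xi_i|>x)$ are at most $2P(|S_m|>x)$.
\end{itemize}

\section{Optimal differentially private MAB in the shuffle model}
Our building block is a summation mechanism that treats the two directions of error differently. Overestimating a bad arm buys it one more batch, so a second moment bound is enough in this direction. Underestimating the best arm may hurt all later users, so it has to be rare. Since the horizon is unknown, we let the server raise an old estimate as time passes. This is post-processing, and involves no further communication.

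\begin{definition}[Optimistic summation]\label{def:opt}
A \emph{summation mechanism} specifies, for each $m\in\D$, a shuffle mechanism for $m$ users whose analyzer outputs a nondecreasing sequence of estimates $Z(1),Z(2),\ldots$. On input $x\in\{0,1\}^m$, its error at time $t$ is $W(t)=Z(t)-\sum_ix_i$. For $\lambda\ge1$, it is \emph{$\lambda$-optimistic at horizon $T$} if
\begin{align}
&\E_x\left[(W(T)^+)^2\right]\le\lambda^2\quad\text{for all $m\in\D$ and $x\in\{0,1\}^m$, and}\label{eq:over}\\
&\sum_{t=1}^T\sum_{m\in\D}\frac1m\max_{x\in\{0,1\}^m}\E_x\left[W(t)^-\right]\le k\lambda.\label{eq:under}
\end{align}
\end{definition}

In Appendix~\ref{app:sum} we construct an $(\eps,\delta)$-SDP summation mechanism $M_{opt}$ that depends only on $k,\eps,\delta$, and is $O(\Lambda)$-optimistic at every horizon $T\ge k/(\eps+\delta)$.

\subsection{\alg: Shuffle Differentially Private Ranked UCB}
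\subsubsection{Algorithm outline}
Each arm is played in batches of sizes $1,2,4,\ldots$, and only its latest batch is remembered. A batch has \textit{rank} $j$ if it is the $j$'th batch of its size in the run. After $t$ users, the bonus of a batch of size $m$ and rank $j$ is
\[
b_t(m,j)=\sqrt{\frac1m\left(\log\frac{t}{jm}\right)^{+}}.
\]
Thus the first arm to reach a given size gets a large bonus, as in UCB. If many arms reach that size, the later ones get a small bonus, as in MOSS. Algorithm~\ref{alg:rucb} gives the details.

\begin{algorithm}[h]
\caption{\alg\ (Shuffle Differentially Private Ranked UCB)}\label{alg:rucb}
\textbf{Input:} the number of arms $k$ and a summation mechanism $M$\;
\textbf{Initialize:} $t\gets0$, and $c_m\gets0$ for all $m\in\D$\;
\While{users remain}{
\textbf{Indices:} $U_a\gets\infty$ if $a$ was never played, and $U_a\gets Z_a(t)/m_a+b_t(m_a,j_a)$ otherwise\;
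Choose an arm $a$ with the largest index $U_a$\;
Let $m\gets1$ if $a$ was never played, and $m\gets2m_a$ otherwise\;
The next $m$ users pull $a$ and obtain rewards $r_1,\ldots,r_m$\;
\textbf{Communication:} $Z_a(\cdot)\gets M(r_1,\ldots,r_m)$\;
\textbf{Server update:} $t\gets t+m$, $\ c_m\gets c_m+1$, $\ m_a\gets m$, $\ j_a\gets c_m$\;
}
\end{algorithm}

\subsubsection{Analysis}
The algorithm is $(\eps,\delta)$-SDP whenever $M$ is, so it remains to bound the regret. We split the suboptimal batches into those chosen because their own index was high, and those chosen because all indices were low. For the second kind, we look at the first optimal arm to reach each size. Its bonus is small only if many suboptimal arms reached that size earlier, so we can charge its risk of being underestimated to their batches.

\begin{theorem}\label{thm:generic}
If $M$ is $\lambda$-optimistic at horizon $T$, then \alg\ satisfies both
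\[
R(T)=O\Bigg(\sum_{a:\Delta_a>0}\frac{\log(e+T\Delta_a^2)}{\Delta_a}+k\lambda\Bigg)\qquad\text{and}\qquad R(T)=O\left(\sqrt{kT}+k\lambda\right).
\]
\end{theorem}

\begin{proof}
We may assume that some arm is suboptimal. Let $\Delta_{\min}$ be the smallest positive gap. We consider only batches that contain one of the first $T$ users, and call a batch \textit{complete} if all its users are among the first $T$. Every batch except possibly the last is complete.

For a complete batch of arm $a$, size $m$ and rank $j$, let $X$ be its average reward minus $\mu_a$, and let $W(\cdot)$ be the error of $M$ on it. While it is the latest batch of $a$, the index of $a$ after $t$ users is
\begin{equation}\label{eq:index}
U_a=\mu_a+X+W(t)/m+b_t(m,j).
\end{equation}
The history before the batch determines $a$, $m$, $j$ and whether the batch is complete. Given this history, Hoeffding's inequality bounds each of $P(X\ge x)$ and $P(X\le-x)$ by $e^{-2mx^2}$. The bounds of Definition~\ref{def:opt} also apply given this history, since they hold for the worst input.

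Let $\Phi$ be the expected sum of $\sqrt m$ over the complete batches of suboptimal arms. The complete batches of arm $a$ have distinct sizes in $\D$, each at most $N_a$, so
\begin{equation}\label{eq:Phi}
\Phi\le4\sum_{a:\Delta_a>0}\E\left[\sqrt{N_a}\right].
\end{equation}
Call a batch of a suboptimal arm $a$ \textit{low} if $U_a<\mu^*-\Delta_a/2$ when the batch is chosen, and \textit{high} otherwise.

\paragraph{Low batches.}
The \textit{witness} of size $m$ is the first complete batch of size $m$ of an optimal arm, if there is one. Whether a batch is a witness is determined by the history before it. Let $X_m$, $W_m$ and $J_m$ be the sampling error, the mechanism error and the rank of the witness of size $m$. In the sums below, the terms of missing witnesses are zero.

Suppose that user $s\le T$ belongs to a low batch of arm $a$, chosen after $t$ users. At that moment all indices are below $\mu^*-\Delta_a/2$, so every arm has been played. Let $m$ be the largest size played so far on an optimal arm. The witness of size $m$ is then the latest batch of its arm, and Equation~\eqref{eq:index} gives
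\[
\Delta_a/2<-X_m-b_t(m,J_m)-W_m(t)/m.
\]
The batch of $s$ is twice as large as an earlier batch, so $s\le3t$. Since $b_t$ and $W_m(t)$ are nondecreasing in $t$, the inequality remains true with $\tau=\lceil s/3\rceil$ in place of $t$. Put $\alpha=\Delta_{\min}/4$, so that $\Delta_a/4\le\Delta_a/2-\alpha$. Each value of $\tau$ comes from at most three users. Hence the total gap of the users in low batches is at most
\begin{equation}\label{eq:lowpath}
12\sum_{\tau=1}^T\sum_{m\in\D}\left(\big(-X_m-b_\tau(m,J_m)-\alpha\big)^++\frac{W_m(\tau)^-}{m}\right).
\end{equation}

By Equation~\eqref{eq:under}, the second terms contribute at most $12k\lambda$ in expectation. For the first terms, condition on the history before the witness and write $b=b_\tau(m,J_m)$. Then
\[
\E\left[(-X_m-b-\alpha)^+\right]\le\int_0^\infty e^{-2m(b+\alpha+x)^2}dx
\le\frac{e^{-2mb^2}e^{-2m\alpha^2}}{\sqrt m}
=\min\left\{1,\frac{(J_mm)^2}{\tau^2}\right\}\frac{e^{-2m\alpha^2}}{\sqrt m},
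\]
where the second step uses $(b+\alpha+x)^2\ge b^2+\alpha^2+x^2$. Since $\sum_{\tau\ge1}\min\{1,c^2/\tau^2\}\le2c$ for $c>0$, the sum over $\tau$ is at most $2J_m\sqrt m\,e^{-2m\alpha^2}$.

The $J_m-1$ batches of size $m$ that precede the witness are complete and belong to suboptimal arms. Therefore $\E[\sum_m(J_m-1)\sqrt m]\le\Phi$. In addition, $\sum_{m\in\D,\,m\le T}\sqrt m\,e^{-2m\alpha^2}=O(\min\{\sqrt T,1/\alpha\})$. So the expectation of~\eqref{eq:lowpath} is at most
\begin{equation}\label{eq:low}
24\Phi+12k\lambda+O\left(\min\left\{\sqrt T,1/\Delta_{\min}\right\}\right).
\end{equation}

\paragraph{High batches.}
The first batches of the arms cost at most $k$ in total. Any other high batch of arm $a$ has size $2m$, where the preceding batch of $a$ is complete and has size $m$. We charge $2m\Delta_a$ to that preceding batch, so each batch is charged at most once. By Equation~\eqref{eq:index} and monotonicity in $t$, a charged batch satisfies $X+W(T)/m+b_T(m,j)\ge\Delta_a/2$. Hence one of these three terms is at least $\Delta_a/6$.

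\textit{Case $X\ge\Delta_a/6$.} Given the history before the batch, its expected charge in this case is at most $2m\Delta_ae^{-m\Delta_a^2/18}\le4\sqrt m$, since $ze^{-z^2/18}\le2$ for all $z$. These charges total at most $4\Phi$ in expectation.

\textit{Case $W(T)/m\ge\Delta_a/6$.} Put $z=m\Delta_a/(6\lambda)$. By Equation~\eqref{eq:over} and Markov's inequality, the expected charge is at most $2m\Delta_a\min\{1,z^{-2}\}=12\lambda\min\{z,1/z\}$. The value of $z$ doubles from one batch of $a$ to the next, so these charges total at most $48\lambda$ per arm in expectation.

\textit{Case $b_T(m,j)\ge\Delta_a/6$.} Let $Q$ be the total charge in this case. We bound it in two ways, both of which hold in every run. First, we have $m\Delta_a^2\le36\log(T/m)$. Either $m\Delta_a^2\le1$ or $T/m\le T\Delta_a^2$, and in both cases $m\Delta_a^2\le36\log(e+T\Delta_a^2)$. Summing $2m\Delta_a$ over such $m\in\D$ gives
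\begin{equation}\label{eq:Q1}
Q\le144\sum_{a:\Delta_a>0}\frac{\log(e+T\Delta_a^2)}{\Delta_a}.
\end{equation}
Second, the charge is at most $12m\,b_T(m,j)\le12(Tm/j)^{1/4}$, since $\log z\le\sqrt z$. The complete batches of size $m$ have distinct ranks, each at most $\min\{k,T/m\}$. Using $\sum_{j\le J}j^{-1/4}\le\frac43J^{3/4}$, we get
\begin{equation}\label{eq:Q2}
Q\le16\sqrt{kT}\sum_{m\in\D}\min\left\{\left(\frac{mk}T\right)^{1/4},\left(\frac{mk}T\right)^{-1/2}\right\}=O\left(\sqrt{kT}\right).
\end{equation}

\paragraph{Combining the bounds.}
Adding the high batches to~\eqref{eq:low} and applying Equation~\eqref{eq:Phi} gives
\[
R(T)\le\E[Q]+112\sum_{a:\Delta_a>0}\E\left[\sqrt{N_a}\right]+O\left(k\lambda+\min\left\{\sqrt T,1/\Delta_{\min}\right\}\right).
\]
The distribution-independent bound follows from Equation~\eqref{eq:Q2} and $\sum_a\sqrt{N_a}\le\sqrt{kT}$. For the distribution-dependent bound, note that $112\sqrt{N_a}\le\Delta_aN_a/2+112^2/(2\Delta_a)$. The middle term is thus at most $R(T)/2+O(\sum_{a:\Delta_a>0}1/\Delta_a)$. We move $R(T)/2$ to the left side and apply Equation~\eqref{eq:Q1}.
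\end{proof}

Running the algorithm with $M_{opt}$ gives our main result.

\begin{corollary}\label{cor:main}
\alg\ with $M_{opt}$ is $(\eps,\delta)$-SDP and does not depend on $T$. For every $T\ge k$, it has a distribution-dependent regret of
\[
O\Bigg(\sum_{a:\Delta_a>0}\frac{\log(e+T\Delta_a^2)}{\Delta_a}+\frac k\eps\log\left(1+\frac\eps{\delta+k/T}\right)\Bigg),
\]
and a distribution-independent regret of $O\big(\sqrt{kT}+\frac k\eps\log\big(1+\frac\eps{\delta+k/T}\big)\big)$.
\end{corollary}

\begin{proof}
If $T\ge k/(\eps+\delta)$, combine Theorems~\ref{thm:generic} and~\ref{thm:mech}. Otherwise both $\eps$ and $\delta$ are smaller than $k/T$. Then $\Lambda\ge\frac1\eps\log(1+\frac{\eps T}{2k})\ge\frac T{3k}$, so $R(T)\le T\le3k\Lambda$.
\end{proof}

\section{A matching lower bound}
We combine a coupling with group privacy, in the manner of~\cite{karwa,shariff}. A related bound for the centralized model appears in~\cite{wangzhu}. Our proof uses only that the server sees each batch through an $(\eps,\delta)$-DP channel, so it applies even if every batch has its own trusted curator.

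\begin{lemma}\label{lem:change}
Fix an $(\eps,\delta)$-SDP algorithm and an instance with $\mu_a<1$. Let $P$ be the law of the run, and let $P'$ be its law after $\mu_a$ is raised by $d\le1-\mu_a$. Then for every $x\ge0$,
\[
P'(N_a\le x)+\frac\delta\eps\ \ge\ \exp\left(-\frac{\eps xd}{1-\mu_a}\right)\left(P(N_a\le x)+\frac\delta\eps\right).
\]
\end{lemma}

\begin{proof}
Draw the rewards in advance into a table $\omega$, so that the $i$'th pull of an arm reads the $i$'th cell of its row. Let $f(\omega)$ be the probability that $N_a\le x$ given $\omega$. It depends on row $a$ only through its first $\lfloor x\rfloor$ cells.

Suppose that $\omega$ and $\omega'$ differ in one cell. The two runs have the same law up to and including the choice of the batch that reads this cell, if there is one. Given this prefix, the two outputs of the shuffler on that batch are $(\eps,\delta)$-indistinguishable. The rest of the run is a post-processing of this output. Hence $f(\omega)\le e^\eps f(\omega')+\delta$, and since $1+\eps\le e^\eps$,
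\[
f(\omega)+\delta/\eps\le e^\eps\big(f(\omega')+\delta/\eps\big).
\]

Now draw $\omega$ from the first instance. Obtain $\omega'$ by turning each zero of row $a$ into a one, independently with probability $d/(1-\mu_a)$. Then $\omega'$ is a table of the second instance. If $H$ of the first $\lfloor x\rfloor$ cells of the row are changed, then $f(\omega')+\delta/\eps\ge e^{-\eps H}(f(\omega)+\delta/\eps)$. Moreover, $\E[H\mid\omega]\le xd/(1-\mu_a)$. The lemma follows by applying Jensen's inequality given $\omega$, and then averaging over $\omega$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $(\eps,\delta)$-SDP algorithm and every $T\ge k$, there is an instance with a unique optimal arm and all other gaps at least $1/2$ on which $R(T)\ge k\Lambda/32$. Consequently, the minimax regret of $(\eps,\delta)$-SDP algorithms is $\Theta(\sqrt{kT}+k\Lambda)$.
\end{theorem}

\begin{proof}
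In the base instance, arm $1$ has mean $1/2$ and the other arms have mean $0$. For each $a\ne1$, consider also the instance obtained by raising $\mu_a$ to $1$. Let $R$ be the largest regret on these $k$ instances, and suppose that $R<k\Lambda/32$. Put $y=\eps/(\delta+k/T)$ and $u=\log(1+y)=\eps\Lambda$, and let $x=8R/k$ and $q=4R/T$. Then
\[
\eps x<\frac u4,\qquad q\le\frac u{8y}\le\frac18,\qquad x=\frac{2qT}k\le\frac T2,\qquad\frac\delta\eps\le\frac1y.
\]

In the base instance, some arm $a\ne1$ has $\E[N_a]\le2R/(k-1)\le x/2$, so $P(N_a\le x)\ge1/2$. When $\mu_a$ is raised to $1$, the event $N_a\le x$ costs at least $T/4$, so $P'(N_a\le x)\le q$. Lemma~\ref{lem:change} now gives
\[
e^{u/4}>\frac{1/2+\delta/\eps}{q+\delta/\eps}=1+\frac{1/2-q}{q+\delta/\eps}\ge1+\frac{3y/8}{1+u/8}.
\]
It follows that
\[
\frac{3y}8<\left(e^{u/4}-1\right)\left(1+\frac u8\right)\le e^{3u/8}-1=(1+y)^{3/8}-1\le\frac{3y}8,
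\]
a contradiction. For the last claim, recall that the minimax regret for Bernoulli arms is $\Omega(\sqrt{kT})$ even without privacy~\cite{auer}, and use Corollary~\ref{cor:main} for the upper bound.
\end{proof}

For example, take $k=2$, $\delta=\eps^2$ and $T=\lceil2/\eps^2\rceil$, and let $\eps\to0$. The theorem forces a regret of $\Omega(\frac1\eps\log\frac1\eps)$ on an instance with a constant gap. This rules out the bound $O\big(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac k\eps\sqrt{\log(1/\delta)}\big)$, which would result from simply deleting $\log T$ from the privacy term of~\cite{tkms}.

\section{Differentially private MAB with a single message}\label{sec:single}
In this section we assume that $0<\delta\le\eps/3$. We write $L=\log(\eps/\delta)\ge1$ and $n=T/k$, so that $\sigma=\sqrt L/\eps$ and $h=\min\{n,\sqrt n/\eps\}$ in Equation~\eqref{eq:Lambda1}. We also write $\theta=\tanh(\eps/2)\in[\eps/3,\eps/2]$.

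We need two lemmas, which we prove in Appendix~\ref{app:single}. The first gives an optimistic mechanism with one-bit messages. The second limits how much any single message can reveal about a reward.

\begin{lemma}\label{lem:rr}
Suppose that $h>\sigma$, and let $\ell=\log(eh^2/\sigma^2)$. There is an $(\eps,\delta)$-SDP summation mechanism in which every user sends one bit, and which is $16(\sigma\sqrt\ell+\ell)$-optimistic at horizon $T$.
\end{lemma}

\begin{lemma}\label{lem:info}
Consider a single-message $(\eps,\delta)$-SDP mechanism for $m$ users. Let $P_0$ and $P_1$ be the laws of a message on inputs $0$ and $1$. Let $\bar P=(P_0+P_1)/2$ and $g=dP_1/d\bar P-1\in[-1,1]$. Then
\[
\E_{\bar P}[g^2]\le3000\left(\eps^2+\delta+m/\sigma^2\right).
\]
\end{lemma}

\begin{theorem}\label{thm:single}
For $0<\delta\le\eps/3$, the minimax regret of single-message $(\eps,\delta)$-SDP algorithms is $\Theta(\sqrt{kT}+k\Lambda_1)$. It is attained by an algorithm that knows $T$ and receives one bit from each user.
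\end{theorem}

\begin{proof}
\textit{Upper bound.} If $h>\sigma$, run \alg\ with the mechanism of Lemma~\ref{lem:rr}. Here $\sigma\sqrt\ell=O(\Lambda_1)$ and $\ell\le\log(en^2)=O(\sqrt n)$, so Theorem~\ref{thm:generic} gives the bound.

If $h\le\sigma$, then $\Lambda_1\ge h\sqrt{\log2}$. Let each user send its reward with probability $\theta$, and a uniform bit otherwise. This is $(\eps,0)$-SDP, since $(1+\theta)/(1-\theta)=e^\eps$. The sent bits form a MAB instance with gaps $\theta\Delta_a$, whose batch sums the server sees exactly. Exact summation is $1$-optimistic, so \alg\ has regret $O(\sqrt{kT})$ on that instance. Its true regret is therefore $O(\min\{T,\sqrt{kT}/\theta\})=O(kh)=O(k\Lambda_1)$.

\textit{Lower bound.} Let $k\rho$ be the worst-case regret of a single-message algorithm. By~\cite{auer} it suffices to show that $\rho=\Omega(\Lambda_1)$. Since $\Lambda_1\le h$, we may assume that $\rho\le h/64$. Put $\Delta=h/(8n)\le1/8$ and $x=4\rho/\Delta\le T/2$.

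Let $P$ be the law of the run when arm $1$ has mean $1/2+\Delta$ and the others have mean $1/2$. Some arm $a\ne1$ has $\E[N_a]\le k\rho/((k-1)\Delta)\le x/2$. Let $P'$ be the law after $\mu_a$ is raised to $1/2+2\Delta$. Then
\[
P(N_a\le x)\ge\frac12,\qquad P'(N_a\le x)\le\frac{2k\rho}{T\Delta}=\frac{16\rho}h.
\]
Stop the run as soon as the server chooses a batch that makes $N_a$ exceed $x$, before it sees that batch's messages. The stopped view of the server determines whether $N_a\le x$. Let $K$ be the Kullback--Leibler divergence of its law under $P$ from its law under $P'$. The divergence of Bernoulli$(p)$ from Bernoulli$(q)$ is at least $p\log(1/q)-\log2$, so by data processing,
\begin{equation}\label{eq:Klow}
K\ge\frac12\log\frac h{64\rho}.
\end{equation}

Only batches of arm $a$ contribute to $K$. In the notation of Lemma~\ref{lem:info}, the messages of such a batch are iid, with law $\bar P$ under $P$ and with law $(1+4\Delta g)\bar P$ under $P'$. We have $\E_{\bar P}[g]=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. So a batch of size $m$ contributes at most $16\Delta^2m\,\E_{\bar P}[g^2]$. The sizes of the observed batches of $a$ sum to at most $x$. By the chain rule and Lemma~\ref{lem:info},
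\begin{equation}\label{eq:Kup}
K=O\left(\Delta^2\left(x\eps^2+x\delta+\frac{x^2}{\sigma^2}\right)\right)
=O\left(\rho\Delta\eps^2+\rho\delta+\frac{\rho^2}{\sigma^2}\right)
=O\left(1+\frac{\rho^2}{\sigma^2}\right),
\end{equation}
where the last step uses $\rho\Delta\eps^2\le h^2\eps^2/n\le1$ and $\delta\sigma=\sqrt Le^{-L}\le1$.

Put $z=\rho^2/\sigma^2$. Equations~\eqref{eq:Klow} and~\eqref{eq:Kup} give $h\le C\rho e^{Cz}$ for a universal constant $C$. Therefore $1+h^2/\sigma^2\le1+C^2ze^{2Cz}\le e^{(C^2+2C)z}$. Taking logarithms shows that $\rho=\Omega(\Lambda_1)$.
\end{proof}

To compare the two models, let $1/\eps$ be a large integer, $T=k/\eps^2$ and $\delta=\eps e^{-1/\eps}$. The minimax regret is $\Theta(k\eps^{-1}\log(1/\eps))$ in general, and $\Theta(k\eps^{-3/2}\sqrt{\log(1/\eps)})$ with a single message.

\section{Conclusion and future work}
We found the minimax regret of shuffle-model MAB up to universal constants, both in general and with one message per user. In the general model, a UCB algorithm with upward-biased sums and rank-dependent bonuses is minimax optimal at all horizons at once, and has a logarithmic distribution-dependent regret as well.

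We did not try to optimize the constants, and our single-message algorithm needs to know $T$. It would also be interesting to learn whether one-sided noise gives optimal privacy costs for linear bandits and Markov decision processes, where an upward error in one statistic need not make every action look better.

\appendix
\section{Optimistic binary summation mechanism for the shuffle model}\label{app:sum}
The mechanism $M_{opt}$ reports the smaller of two estimates. One is never too low, and its error depends on $\delta$. The other is rarely too low, and its error grows slowly with time. We write $S=\sum_ix_i$ for the true sum, and $\|W\|_2=\sqrt{\E[W^2]}$.

The first estimate comes from the negative binomial mechanism of~\cite{gkmp}, without its debiasing step. We give a new calibration, since we need $\log(\eps/\delta)$ where~\cite{gkmp} has $\log(1/\delta)$.

\begin{lemma}\label{lem:nb}
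For $\delta>0$ and every $m$, there is an $(\eps,\delta)$-SDP mechanism that outputs $S+W$, where $W\ge0$ always and $\|W\|_2=O\big(\frac1\eps\log(1+\eps/\delta)\big)$.
\end{lemma}

\begin{proof}
Let $\mathrm{NB}(r,p)$ be the distribution on the nonnegative integers with generating function $z\mapsto\big(p/(1-(1-p)z)\big)^r$. User $i$ draws $W_i\sim\mathrm{NB}(r/m,p)$ and sends $x_i+W_i$ identical messages. The analyzer sees only their number $S+W$, where $W\sim\mathrm{NB}(r,p)$, and outputs it. For privacy we must show that $W$ and $W+1$ are $(\eps,\delta)$-indistinguishable. For an integer $r$, the variable $W$ is a sum of $r$ geometric variables, so $\|W\|_2\le\sqrt2\,r/p$.

\textit{Large $\delta\ge\eps$.} Take $r=1$ and $p=\delta$. The total variation distance between $W$ and $W+1$ is $\delta$. Since $\eps/\delta\le1$, we have $1/\delta=O\big(\frac1\eps\log(1+\eps/\delta)\big)$.

\textit{Small $\delta<\eps$.} Take $d=\lceil\log(\eps/\delta)\rceil$, $r=d+1$ and $p=\eps/15$, which gives the required bound on $\|W\|_2$. The mass function of $W$ is $f(i)=\binom{i+d}dp^{d+1}(1-p)^i$ for $i\ge0$, and we set $f(-1)=0$. For $i\ge1$,
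\[
\frac{f(i)}{f(i-1)}=(1-p)\left(1+\frac di\right)\ge1-p\ge e^{-\eps},
\]
which proves one direction of indistinguishability. The ratio decreases with $i$. So the $i\ge0$ with $f(i)>e^\eps f(i-1)$ form an interval $\{0,\ldots,i_0\}$, and $i_0\le d/\eps$. The other direction follows from
\[
\sum_{i\ge0}\big(f(i)-e^\eps f(i-1)\big)^+\le f(i_0)\le p\left(\frac{e(i_0+d)p}d\right)^d\le p\left(\frac{2e}{15}\right)^d\le\eps e^{-d}\le\delta,
\]
where the first step bounds the sum by a telescoping sum, and the third uses $i_0+d\le2d/\eps$.
\end{proof}

The second estimate uses the following result of Ghazi, Kumar and Manurangsi.

\begin{lemma}[{\cite[Algorithm 1, Condition 7 and Lemma 8]{gkm}}]\label{lem:gkm}
For all $0<\eps''<\eps'\le1$, $q\in(0,1)$ and $m$, there is an $(\eps',0)$-SDP mechanism for $m$ users with messages in $\{-1,1\}$, whose sum is distributed as $\sum_iB_ix_i+G-G'$. Here all the variables are independent, $B_i\sim\mathrm{Bernoulli}(1-q)$, and $P(G=i)=P(G'=i)=(1-e^{-\eps''})e^{-\eps''i}$ for integers $i\ge0$.
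\end{lemma}

\begin{lemma}\label{lem:pure}
There is an $(\eps/2,0)$-SDP summation mechanism, depending only on $k$ and $\eps$, with the following properties for every $T$. On every input, $\|W(T)\|_2=O\big(\frac1\eps\log(e+\eps T/k)\big)$. The left side of Equation~\eqref{eq:under} is at most $k/\eps$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gkm} with $\eps'=\eps/2$, $\eps''=\eps/4$ and $q=1/(2m)$, and let $\hat S$ be the sum of the messages. With $\gamma=\eps/8$, the analyzer outputs
\[
Z(t)=\hat S^++w(t),\qquad w(t)=\frac2\gamma\log\left(e+\frac{\eps t}k\right).
\]
We have $|\hat S-S|\le G+G'+\sum_i(1-B_i)$. Also $\E[e^{\gamma G}]=1+e^{-\gamma}\le2$, and $\E[e^{\gamma\sum_i(1-B_i)}]\le\exp((e^\gamma-1)/2)\le5/4$. Hence $\E[e^{\gamma|\hat S-S|}]\le5$. Since $|\hat S^+-S|\le|\hat S-S|$, we get $\|W(T)\|_2\le w(T)+\sqrt{10}/\gamma$, which is the first claim.

If $m\le w(t)$, then $W(t)\ge0$. Otherwise, the inequality $z^+\le e^{\gamma z}/(e\gamma)$ gives
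\[
\E[W(t)^-]\le\E\left[\big(|\hat S-S|-w(t)\big)^+\right]\le\frac2\gamma\left(e+\frac{\eps t}k\right)^{-2}.
\]
The sum of $1/m$ over $m\in\D$ with $m>w(t)$ is at most $2/w(t)\le\gamma$. So the left side of Equation~\eqref{eq:under} is at most $\sum_{t\ge1}2(e+\eps t/k)^{-2}\le2k/(e\eps)\le k/\eps$.
\end{proof}

\begin{theorem}\label{thm:mech}
There is an $(\eps,\delta)$-SDP summation mechanism $M_{opt}$, depending only on $k,\eps,\delta$, that is $O(\Lambda)$-optimistic at every horizon $T\ge\max\{k,k/(\eps+\delta)\}$.
\end{theorem}

\begin{proof}
If $\delta>\eps$, use the estimate of Lemma~\ref{lem:nb} at all times. The left side of Equation~\eqref{eq:under} is zero. Since $k/T\le2\delta$, Equation~\eqref{eq:over} holds with $\lambda=O(1/\delta)=O(\Lambda)$.

If $0<\delta\le\eps$, run the mechanism of Lemma~\ref{lem:nb} with parameters $(\eps/2,\delta)$ together with that of Lemma~\ref{lem:pure}, using independent coins and disjoint message alphabets. At each time, output the smaller estimate. The output of the shuffler is a post-processing of the two separate shuffled outputs, so it is $(\eps,\delta)$-DP by basic composition. If $\delta=0$, use only Lemma~\ref{lem:pure}, and read $\eps/\delta$ below as $\infty$.

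The first estimate is never too low, so taking the minimum leaves $W(t)^-$ as in Lemma~\ref{lem:pure}. The positive part $W(T)^+$ is at most that of either estimate. The mechanism is therefore $\lambda$-optimistic with
\[
\lambda=O\left(\frac1\eps\log\left(e+\min\left\{\frac\eps\delta,\frac{\eps T}k\right\}\right)\right).
\]
The minimum is at most $2y$, where $y=\eps/(\delta+k/T)$. Since $\delta\le\eps$ and $k/T\le2\eps$, we have $y\ge1/3$. Hence $\log(e+2y)=O(\log(1+y))$, and $\lambda=O(\Lambda)$.
\end{proof}

When $T\ge k/\delta$, Lemma~\ref{lem:nb} alone gives an $O(\Lambda)$-optimistic mechanism. A user in a batch of size $m$ then sends at most $1+O(\Lambda/m)$ messages in expectation.

\section{Single-message mechanisms for the shuffle model}\label{app:single}
We use the notation of Section~\ref{sec:single}. Both proofs start from the same calculation. Let $\bar P$ be a distribution on messages, and let $g$ take values in $[-1,1]$ and have mean zero under $\bar P$. Suppose that one user sends a message with law $(1\pm g)\bar P$, and that $c-1$ other users send messages with law $\bar P$. After shuffling, the messages $(y_1,\ldots,y_c)$ have density $1\pm\bar g$ with respect to $\bar P^c$, where $\bar g=\frac1c\sum_ig(y_i)$. We have $1+\bar g-e^\eps(1-\bar g)=(1+e^\eps)(\bar g-\theta)$. So the smallest $\delta'$ for which the two laws are $(\eps,\delta')$-indistinguishable is
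\begin{equation}\label{eq:hockey}
\delta'=(1+e^\eps)\max\left\{\E_{\bar P^c}\left[(\bar g-\theta)^+\right],\ \E_{\bar P^c}\left[(-\bar g-\theta)^+\right]\right\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rr}]
User $i$ sends $y_i=2x_i-1$ with probability $\beta$, and a uniform sign otherwise. If $m\le L$, take $\beta=\theta$. If $m>L$, let $\beta\in(0,1)$ solve
\[
\frac{m(1-\beta)}{\beta^2}=V,\qquad\text{where }V=\frac{3L}{\theta^2}\le27\sigma^2.
\]
The analyzer computes the unbiased estimate $\hat S=\sum_i(1+y_i/\beta)/2$ of $S=\sum_ix_i$. At all times it outputs $\hat S^++w$, where $w=8(\sigma\sqrt\ell+\ell)$.

\paragraph{Privacy.}
If $\beta\le\theta$, each message is $(\eps,0)$-DP on its own. So assume that $\beta>\theta$, which implies $m>L$. Fix the user whose input changes, and condition on the set of other users who send a uniform sign. Its size is $c-1\sim\mathrm{Binomial}(m-1,1-\beta)$. The messages of the remaining users are fixed, and can be inserted by post-processing. Thus Equation~\eqref{eq:hockey} applies with uniform $\bar P$ and $g(y)=\beta y$, and its two expectations are equal.

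We use $z^+\le e^{\gamma z}/(e\gamma)$ and $\E[e^{\gamma\bar g}]\le e^{\gamma^2\beta^2/(2c)}$ with $\gamma=c\theta/\beta^2$. This gives
\[
\E\left[(\bar g-\theta)^+\mid c\right]\le\frac{\beta^2}{e\theta}\cdot\frac{\zeta^c}c,\qquad\text{where }\zeta=e^{-\theta^2/(2\beta^2)}\le1-\frac{\theta^2}{3\beta^2}.
\]
The identity $\frac1c\binom{m-1}{c-1}=\frac1m\binom mc$ and the binomial theorem give
\[
\E\left[\frac{\zeta^c}c\right]\le\frac{(\beta+(1-\beta)\zeta)^m}{m(1-\beta)}\le\frac{e^{-V\theta^2/3}}{m(1-\beta)}=\frac{e^{-L}}{\beta^2V}.
\]
Averaging over the conditioning, the mechanism is $(\eps,\delta')$-SDP with $\delta'\le\frac{1+e}{e}\cdot\frac{e^{-L}}{\theta V}=\frac{1+e}{e}\cdot\frac{\theta}{3L}\cdot\frac\delta\eps\le\delta$.

\paragraph{Optimism.}
Each summand of $\hat S$ lies in an interval of length $1/\beta$ and has variance $(1-\beta^2)/(4\beta^2)$. So $\operatorname{Var}(\hat S)$ is at most $L/(4\theta^2)$ if $m\le L$, and at most $V/2$ otherwise. Both are at most $14\sigma^2$. Hence $\|W\|_2\le2w$, which is Equation~\eqref{eq:over} with $\lambda=2w$.

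If $m\le L$, Hoeffding's inequality gives $P(S-\hat S\ge x)\le\exp(-2\theta^2x^2/m)$. If $m>L$, then $P(S-\hat S\ge x)\le\exp(-x^2/(V+2x))$. This follows from Hoeffding's inequality when $\beta\le1/2$, and from Bernstein's inequality when $\beta>1/2$. Our choice of $w$ ensures that $2\theta^2w^2\ge\ell L$ and $w^2\ge\ell(V+2w)$. So in both cases,
\[
P(S-\hat S\ge x)\le e^{-u_mx/w}\quad\text{for all }x\ge w,\qquad\text{where }u_m=\ell\max\{1,L/m\}.
\]
Integrating gives $\E[W^-]\le we^{-u_m}/u_m$. In addition, $W^-=0$ when $m\le w$.

Put $B=\max\{w,L\}$. For $w<m\le L$ we have $mu_m\ge B$, and the sum of $e^{-u_m}$ over these $m\in\D$ is at most $\sum_{i\ge0}e^{-\ell2^i}\le2e^{-\ell}$. For $m>B$ we have $u_m=\ell\ge1$, and the sum of $1/m$ over these $m\in\D$ is at most $2/B$. Therefore
\[
\sum_{m\in\D}\frac1m\max_x\E_x[W^-]\le\frac{4we^{-\ell}}B=\frac{4w}{eB}\max\left\{\frac{\sigma^2}{n^2},\frac Ln\right\}\le\frac{2w}n,
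\]
where the last step uses $\sigma<h\le n$ and $\sigma\le w$. Multiplying by $T=kn$ gives Equation~\eqref{eq:under} with $\lambda=2w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Give all users but the first independent uniform inputs. Indistinguishability is preserved under mixtures, so Equation~\eqref{eq:hockey} with $c=m$ gives $\E_{\bar P^m}[(|\bar g|-\theta)^+]\le\delta$.

Let $Y_i,Y_i'$ be iid with law $\bar P$. Put $\xi_i=g(Y_i)-g(Y_i')$ and $S_j=\sum_{i\le j}\xi_i$. The $\xi_i$ are symmetric, $|\xi_i|\le2$, and $\E[\xi_1^2]=2\E_{\bar P}[g^2]$. Let $x_0=9\eps m$. Since $2\theta\le\eps$, the triangle inequality and Markov's inequality give
\begin{equation}\label{eq:tail}
\E\left[(|S_m|-\eps m)^+\right]\le2\delta m,\qquad P(|S_m|>x_0)\le\frac\delta{4\eps}=\frac{e^{-L}}4.
\end{equation}
We bound the contributions of large and small values of $\xi_1$ to $\E[\xi_1^2]$ separately.

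\paragraph{Large values.}
Let $x\ge x_0$ and $q=P(|\xi_1|>x)$. By L\'evy's inequality,
\[
\frac{mq}{1+mq}\le1-(1-q)^m\le2P(|S_m|>x)\le\frac12.
\]
Hence $mq\le1$, and so $mq\le4P(|S_m|>x)$. Integrating over $x\ge x_0$ and using Equation~\eqref{eq:tail} gives $\E[(|\xi_1|-x_0)^+]\le8\delta$. When $|\xi_1|>2x_0$, we have $\xi_1^2\le2|\xi_1|\le4(|\xi_1|-x_0)$. These values therefore contribute at most $32\delta$.

\paragraph{Small values.}
Let $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le2x_0\}$, with partial sums $S_j'$ and variance $v$. If all $|S_j|$ are at most $x_0$, then no $\xi_i$ is truncated. So by L\'evy's inequality,
\[
P\big(\max_j|S_j'|>x_0\big)\le P\big(\max_j|S_j|>x_0\big)\le e^{-L}/2.
\]
We now iterate this bound, as in the proof of the Hoffmann-J{\o}rgensen inequality~\cite{lt}. Restart the walk $S'$ whenever it has moved by more than $x_0$ since its last start. Each such move has length at most $3x_0$, so $|S_m'|>3ix_0$ requires at least $i$ restarts. By the strong Markov property, $P(|S_m'|>3ix_0)\le(e^{-L}/2)^i$. With $\gamma=L/(3x_0)$, we get
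\[
\cosh(\gamma\sqrt v)^m\le\E\left[e^{\gamma S_m'}\right]\le\sum_{i\ge0}e^{L(i+1)}\left(\frac{e^{-L}}2\right)^i=2e^L\le e^{2L},
\]
where the first step uses the symmetry of $\xi_i'$ and the convexity of $z\mapsto\cosh\sqrt z$. If $\cosh z\le e^b$, then $z\le b+\log(1+\sqrt{1-e^{-2b}})\le b+\sqrt{2b}$. Taking $b=2L/m$ gives
\[
\sqrt v\le\frac{27\eps m}L\left(\frac{2L}m+2\sqrt{\frac Lm}\right)=54\left(\eps+\frac{\sqrt m}\sigma\right).
\]
Altogether, $2\E_{\bar P}[g^2]\le32\delta+v\le32\delta+2\cdot54^2(\eps^2+m/\sigma^2)$, which proves the lemma.
\end{proof}

\end{document}
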